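\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\uv}{\underline v}
\newcommand{\step}[1]{\medskip\noindent\emph{-- #1}}

\title{Feedback Equilibria in the Impulse--Regime Switching Game\\
with Small or Large Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove existence of pure threshold-type feedback Nash equilibria in the
producer--consumer game of A\"id, Campi, Li and Ludkovski, when the producer
pays a fixed cost per impulse and the consumer's switching costs are small or
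large. Equilibria of this game had so far been located numerically. For almost
every value of the impulse cost and of the gap between the players' preferred
prices, an equilibrium with infinitely many switches exists as soon as
switching is cheap enough. For arbitrary positive costs, it exists once the gap
is large enough. These equilibria form a new family, in which the consumer at
times drives the price away from her preferred level in order to provoke an
impulse. For large switching costs we obtain an equilibrium without switches,
and a continuum of preemptive equilibria if contraction is also fast enough.
We further show that the earlier double-switch profile with one-sided impulses
always violates the consumer's optimality at some initial states.
\end{abstract}

\tableofcontents

\section{Introduction}

The price of a commodity is moved from both ends of its supply chain. Producers
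open and close capacity, which shifts the price at once. Consumers adopt or
abandon substitutes, which changes its trend. A\"id, Campi, Li and Ludkovski
(2020) \cite{ACLL} model this as a non-zero-sum game in which an upstream firm
applies impulses to a Brownian price and a downstream firm switches its drift.
They describe generic (Type~I), transitory (Type~II) and preemptive (Type~III)
threshold equilibria. Their propositions verify best responses on the
assumption that certain smooth-pasting systems can be solved, and the
equilibria are then found by numerical iteration. No existence theorem is
given, and the existence of other families is left as an open question.

In this paper we prove existence and exhibit another family. We take a fixed
cost per impulse, as in the numerical examples of \cite{ACLL}. The drifts, the
volatility and the discount rate are arbitrary. Let $\kappa$ be the normalized
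impulse cost and $\Delta$ the gap between the two preferred prices. Our main
result, Theorem~\ref{thm:main}, gives an exact pure equilibrium with perpetual
switching in two situations:
\begin{itemize}
\item $(\Delta,\kappa)$ lies outside a closed null set, and the switching costs
are small enough;
\item the costs are arbitrary, and $|\Delta|$ is large enough.
\end{itemize}
The equilibrium property holds from every initial state, and no solvability
assumption is needed. For large switching costs,
Proposition~\ref{prop:large} gives the exact range in which the monopoly
policies form an equilibrium. It also gives a continuum of Type~III equilibria
when contraction is fast enough.

The equilibria of Theorem~\ref{thm:main} are not of Type~I. When the price is
close to an impulse threshold, the consumer may prefer to push it further out
and let the producer pay for bringing it back. We call such equilibria
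\emph{provocative}. Some departure from Type~I cannot be avoided:
Proposition~\ref{prop:typeI} shows that the Type~I profile with one-sided
impulses always leaves the consumer a profitable deviation at some initial
states.

Within the literature on non-zero-sum stochastic games, the verification
approach is developed by A\"id et al.\ (2020) \cite{ABCCV} for impulse games, by
Li and Ludkovski (2018) \cite{LL} for switching games, and by Campi and
De~Santis (2020) \cite{CDS} for an impulse controller facing a stopper. Our
Proposition~\ref{prop:ver} is a routine adaptation of it. For stopping games,
De~Angelis et al.\ (2018) \cite{DFM} prove existence of threshold equilibria
under structural conditions. Christensen and Schultz (2024) \cite{CS} and
D\'ecamps et al.\ (2024) \cite{DGM} prove existence of randomized Markov
equilibria in wars of attrition. Those games end at the first intervention.

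We first solve the limit problem with free switching by a topological argument.
We then open each switching point into a hysteresis loop and adjust the
strategies near the impulse thresholds. The width of the loops is of the order
of the cube root of the switching cost, a scaling due to Dixit (1991)
\cite{Dixit}. Seen alone, the consumer's problem is close to the expulsion and
confinement problems of Dalang and Vinckenbosch (2014) \cite{DV}. Here the
interval and the boundary payoffs are themselves determined in equilibrium.

Section~\ref{sec:model} recalls the game. Section~\ref{sec:br} studies the
problems of the two players separately. Section~\ref{sec:eq} states the
existence results and Section~\ref{sec:concl} lists what remains open. The
proofs are collected in Section~\ref{sec:proofs}.

\section{The model}\label{sec:model}

\subsection{Description}

The market is in expansion ($I_t=+$) or in contraction ($I_t=-$), and the price
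follows
\[
dX_t=\mu_{I_t}\,dt+\sigma\,dW_t-dN_t,\qquad \mu_-<0<\mu_+,\quad \sigma>0 .
\]
The producer (he) chooses the times and sizes of the jumps of $N$ and pays
$\kappa>0$ for each. The consumer (she) controls $I$ and pays $h_i>0$ whenever
she leaves regime $i$. Each player $r\in\{p,c\}$ maximizes the expectation of
$\int_0^\infty e^{-\beta t}\pi_r(X_t)\,dt$ minus his or her own discounted
costs, where $\beta>0$.

The profit rates in \cite{ACLL} are strictly concave quadratics. Adding a
constant to a payoff, or multiplying it by a positive number, does not change
the equilibria. After rescaling the costs we may therefore take
\[
\pi_p(x)=-(x-\bar X_p)^2,\qquad \pi_c(x)=-(x-\bar X_c)^2 .
\]
We write $-i$ for the regime other than $i$, and
\[
\Delta=\bar X_p-\bar X_c,\quad H=h_++h_-,\quad \bar\mu=\max_i|\mu_i|,\quad
\cL_iu=\tfrac{\sigma^2}2u''+\mu_iu'-\beta u .
\]

\subsection{Equilibrium}

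A feedback strategy of the producer consists of closed sets $\Gamma_p^\pm$ and
targets $x^*_\pm\notin\Gamma_p^\pm$. A feedback strategy of the consumer
consists of disjoint closed sets $\Gamma_c^\pm$. In state $(x,i)$ the producer
moves the price to $x_i^*$ if $x\in\Gamma_p^i$. Otherwise the consumer switches
if $x\in\Gamma_c^i$. After an intervention the rules are applied to the new
state at the same date.

In a \emph{deviation}, one player uses an arbitrary non-anticipating sequence
of interventions, while the opponent keeps applying his or her rule to the
actual state. The producer retains priority. Thus a deviating consumer can act
only outside $\Gamma_p^i$, and a deviating producer may act in $\Gamma_c^i$
before the switch. We require only that, almost surely, finitely many
interventions occur in bounded time. Payoffs then lie in $[-\infty,\infty)$.

\begin{definition}
A pair of feedback strategies is an \emph{equilibrium} if, from every initial
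state, it generates almost surely finitely many interventions in bounded time,
and no deviation increases the payoff of the deviating player.
\end{definition}

This is the feedback notion under which best responses are computed in
\cite[Section~3]{ACLL}.

\begin{prop}\label{prop:ver}
Let $\Gamma_p^i=\R\setminus(a_i,b_i)$ for real numbers $a_i<x_i^*<b_i$. Let
$\Gamma_c^\pm$ be disjoint finite unions of closed intervals with
$\Gamma_c^i\cap(a_i,b_i)\subset(a_{-i},b_{-i})$. Let $v^\pm,w^\pm$ be bounded,
continuous and piecewise $C^2$, with finitely many pieces and bounded
derivatives. Assume that for $i=\pm$:
\begin{itemize}
\item[\rm(P1)] on $\R\setminus\Gamma_c^i$, $v^i$ is $C^1$ and
$\cL_iv^i+\pi_p\le0$ a.e., with equality in $(a_i,b_i)\setminus\Gamma_c^i$;
\item[\rm(P2)] $v^i(x_i^*)-\kappa\le v^i\le v^i(x_i^*)$, with equality on the
left in $\Gamma_p^i$;
\item[\rm(P3)] $v^i\ge v^{-i}$ on $\Gamma_c^i$, with equality in
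$\Gamma_c^i\cap(a_i,b_i)$;
\item[\rm(C1)] on $(a_i,b_i)$, $w^i$ is $C^1$ and $\cL_iw^i+\pi_c\le0$ a.e.,
with equality outside $\Gamma_c^i$;
\item[\rm(C2)] $w^i=w^i(x_i^*)$ on $\Gamma_p^i$;
\item[\rm(C3)] $w^i\ge w^{-i}-h_i$ on $(a_i,b_i)$, with equality in
$\Gamma_c^i\cap(a_i,b_i)$.
\end{itemize}
Then the strategies form an equilibrium, with payoffs $v^\pm$ for the producer
and $w^\pm$ for the consumer. Each player acts at most once per date, and the
intervention dates $T_n$ satisfy $\sum_ne^{-\beta T_n}\in L^2$.
\end{prop}

By the last assertion, the resulting controls are admissible in the sense of
\cite[Definition~1]{ACLL}.

\section{Best--response functions}\label{sec:br}

\subsection{Consumer Best--Response}

\subsubsection{Double--switch}

The Type~I profile of \cite[Section~4.1]{ACLL} has the form
\begin{equation}\label{eq:typeI}
\Gamma_p^+=(-\infty,x_\ell^+],\quad \Gamma_p^-=[x_h^-,\infty),\quad
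\Gamma_c^+=[y_h,\infty),\quad \Gamma_c^-=(-\infty,y_\ell].
\end{equation}

\begin{prop}\label{prop:typeI}
Let $\max(x_\ell^+,y_\ell)<y_h<x_h^-$, and let both targets lie in
$(x_\ell^+,x_h^-)$. Under \eqref{eq:typeI}, the consumer has a strictly
profitable deviation from some state $(x,+)$ with $y_h<x\le x_h^-$.
\end{prop}

The proposition says nothing against optimality from other initial states. It
does show that the variational inequalities do not follow from smooth pasting,
as is assumed in the proof of \cite[Proposition~2]{ACLL}. We check each of them
below.

\subsubsection{Free switching}

Let $\cP$ be the set of non-constant concave polynomials of degree at most two.
We allow any $\pi_c\in\cP$ here; the affine ones describe the limit
$|\Delta|\to\infty$. Suppose that switching is free, and that the producer
sends the price to $x^*$ whenever it leaves $(a,b)$. Write
$\theta=(a,x^*,b)$, with $a<x^*<b$. The consumer's Bellman equation is
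\begin{equation}\label{eq:w}
\tfrac{\sigma^2}2w''+\max(\mu_+w',\mu_-w')-\beta w+\pi_c=0,\qquad
w(a)=w(x^*)=w(b).
\end{equation}

\begin{prop}\label{prop:w}
Problem \eqref{eq:w} has a unique solution $w\in C^2(\R)$. It depends
continuously on $(\theta,\pi_c)$ in $C^2_{\rm loc}$. The derivative $w'$ has two
or three zeros in $[a,b]$, with at least one in each of $(a,x^*)$ and
$(x^*,b)$, and $w''\ne0$ at all of them. If there are three, then $\pi_c'$
vanishes in $(a,b)$.
\end{prop}

Let $m_\theta$ be the drift equal to $\mu_+$ where $w'>0$ and to $\mu_-$
elsewhere. We call $\theta$ \emph{regular} if $w'$ is non-zero at $a$, $x^*$
and $b$.

\subsection{Producer Best--Response}

For the producer we solve the inverse problem. Given a band and a drift, we
find the preferred price $\rho$ and the cost $\hat\kappa$ for which this band
satisfies smooth pasting:
\begin{equation}\label{eq:v}
\tfrac{\sigma^2}2v''+mv'-\beta v-(x-\rho)^2=0,\qquad
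v'(a)=v'(b)=0,\qquad v(a)=v(b).
\end{equation}
When the drift is only measurable, solutions are understood almost everywhere,
with $v'$ absolutely continuous.

\begin{prop}\label{prop:v}
Let $m:[a,b]\to[\mu_-,\mu_+]$ be measurable and $L=b-a$. Problem \eqref{eq:v}
has a unique solution $(\rho,v)$, which is continuous with respect to $a$, $b$
and a.e.\ convergence of $m$. We have $a<\rho<b$. There is $\hat x$ such that
$v'>0$ on $(a,\hat x)$ and $v'<0$ on $(\hat x,b)$. The function
$\beta v+(x-\rho)^2$ is positive at $a,b$ and negative at $\hat x$. Finally,
$\hat\kappa:=\max_{[a,b]}v-v(a)$ satisfies
\begin{equation}\label{eq:bounds}
\frac{L^4}{8(\beta L^2+64\bar\mu L+512\sigma^2)}\le\hat\kappa\le
\frac{L^2}{\sigma^2}e^{2\bar\mu L/\sigma^2}\min(\hat x-a,b-\hat x)^2 .
\end{equation}
\end{prop}

The left side of \eqref{eq:bounds} increases from $0$ to $\infty$ with $L$. We
denote by $L_*=L_*(\kappa)$ the length at which it equals $\kappa$.

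\section{Equilibria}\label{sec:eq}

\subsection{Type IV -- Provocative}

\begin{definition}\label{def:prov}
An equilibrium is \emph{provocative} if it satisfies the assumptions of
Proposition~\ref{prop:ver} and:
\begin{itemize}
\item[(i)] $\Gamma_c^+\cup\Gamma_c^-$ consists of three or four disjoint compact
intervals, which belong alternately to the two sets;
\item[(ii)] the producer has the same target in both regimes, and it lies inside
one of these intervals;
\item[(iii)] the highest interval lies above $\bar X_c$ and belongs to
$\Gamma_c^-$, or the lowest lies below $\bar X_c$ and belongs to $\Gamma_c^+$;
\item[(iv)] from every initial state, almost surely, the producer intervenes
infinitely often and the consumer switches infinitely often in each interval.
\end{itemize}
\end{definition}

By (iii) and (iv), the consumer repeatedly pays to make the price drift away
from her preferred level.

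\begin{theorem}\label{thm:main}
Fix $\mu_-<0<\mu_+$ and $\sigma,\beta>0$. There is a relatively closed set
$\cN\subset\R\times(0,\infty)$ of Lebesgue measure zero, contained in
$\{(\Delta,\kappa):|\Delta|<L_*(\kappa)\}$, with the following properties.
\begin{itemize}
\item[\rm(a)] If $(\Delta,\kappa)\notin\cN$, there is $\bar H>0$ such that the
game has a provocative equilibrium for all $h_\pm>0$ with $h_++h_-\le\bar H$.
\item[\rm(b)] For every $\kappa>0$ there is $\varepsilon>0$ such that one may
take $\bar H=\varepsilon|\Delta|$ whenever $|\Delta|\ge L_*(\kappa)$. In
particular, for any $\kappa,h_+,h_->0$, a provocative equilibrium exists for all
large $|\Delta|$.
\end{itemize}
\end{theorem}

\subsection{The frictionless limit}

For a triple $\theta$, solve \eqref{eq:v} with $m=m_\theta$ and put
\[
\Phi(\theta)=\big(\rho-\bar X_p,\ \hat\kappa-\kappa,\ v'(x^*)\big).
\]
We call a zero of $\Phi$ a \emph{frictionless triple}. Theorem~\ref{thm:main}
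rests on three facts: such triples exist, regular ones survive small switching
costs, and irregular ones are exceptional.

\begin{prop}\label{prop:exist}
For every $\pi_c\in\cP$, the set of frictionless triples is non-empty and
compact. Each of them satisfies $a<\bar X_p<b$ and $b-a\le L_*$.
\end{prop}

\begin{prop}\label{prop:persist}
Let $f^0\in\cP$, and assume that all frictionless triples for $\pi_c=f^0$ are
regular. Then the game has a provocative equilibrium whenever $\pi_c$ is a
strictly concave quadratic, $h_\pm>0$, and $(\pi_c,h_+,h_-)$ is close enough to
$(f^0,0,0)$.
\end{prop}

\begin{prop}\label{prop:generic}
Let $\cN$ be the set of $(\Delta,\kappa)$ for which, with
$\pi_c=-(x-\bar X_c)^2$, some frictionless triple is not regular. Then $\cN$ is
relatively closed and null, and $|\Delta|<L_*(\kappa)$ on $\cN$.
\end{prop}

\subsection{Large switching costs and non-uniqueness}

Replace $m_\theta$ by the constant $\mu_i$ in the definition of $\Phi$. The
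proof of Proposition~\ref{prop:exist} still gives a zero
$(\bar a_i,\bar x_i,\bar b_i)$, the monopoly policy in regime $i$. Let
$\bar v^i$ be the corresponding solution of \eqref{eq:v}. Let $\bar w^i$ solve
$\cL_iw+\pi_c=0$ with $w(\bar a_i)=w(\bar x_i)=w(\bar b_i)$. Extend both
functions by constants outside $[\bar a_i,\bar b_i]$, and set
\[
h_i^*=\max_{[\bar a_i,\bar b_i]}\big(\bar w^{-i}-\bar w^i\big).
\]

\begin{prop}\label{prop:large}
{\rm(a)} The monopoly policies, together with $\Gamma_c^\pm=\emptyset$, form an
equilibrium if and only if $h_+\ge h_+^*$ and $h_-\ge h_-^*$.

{\rm(b)} Suppose $\max\bar v^-<\min\bar v^+$. For fixed
$\mu_+,\sigma,\beta,\kappa$, this holds once $|\mu_-|$ is large. If also
$h_\pm>h_\pm^*$, then for every $y<\bar b_+$ close enough to $\bar b_+$ there is
an equilibrium with $b_+=y$, $\Gamma_c^+=[y,\infty)$ and $\Gamma_c^-=\emptyset$.
\end{prop}

Part (b) gives a continuum of Type~III equilibria. As in \cite{ACLL}, they rely
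on the producer's priority: the threat to switch at $y$ is never carried out.

\section{Conclusion}\label{sec:concl}

With fixed impulse costs, the game has pure threshold equilibria when switching
is expensive and, for almost all parameters, when it is cheap. In the
equilibria we construct for cheap switching, the consumer both stabilizes the
price and provokes the producer. The constants $\bar H$ and $\varepsilon$ are
not explicit, so we make no existence claim for the particular calibrations of
\cite{ACLL}. Intermediate switching costs, the set $\cN$, proportional impulse
costs and Type~II equilibria remain open.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Propositions~\ref{prop:ver} and~\ref{prop:typeI}}

\begin{proof}[Proof of Proposition~\ref{prop:ver}]
Call $(x,i)$ a waiting state if $x\in(a_i,b_i)\setminus\Gamma_c^i$.

\step{Step 1: admissibility.} Under the given strategies, a switch leads to a
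waiting state, and an impulse leads to a waiting state or to a switch. So each
player acts at most once per date. After interventions at a positive date, the
price is a target or an endpoint of $\Gamma_c^\pm$. The process therefore
restarts from one of finitely many waiting states. By the strong Markov property
there is $q<1$ with $\E[e^{-2\beta T_n}]\le q^{n-2}$ for $n\ge2$. Hence
$\sum_ne^{-\beta T_n}\in L^2$ and $T_n\to\infty$.

\step{Step 2: optimality.} Let the producer deviate, and list the interventions
of both players as $\tau_1\le\tau_2\le\cdots$. Between two of them the regime
$i$ is constant and $X$ stays in one component of $\R\setminus\Gamma_c^i$, where
It\^o's formula applies to $v^i$. By (P2), an impulse raises $v^I(X)$ by at most
$\kappa$. By (P3), a switch does not raise it. Stop at time $T$ or just after
the $n$-th intervention, whichever comes first, and call this time $\tau$. Let
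$C_\tau$ be the discounted cost that the producer has paid by then. With (P1) we
get
\[
v^i(x)\ge\E\Big[\int_0^\tau e^{-\beta t}\pi_p(X_t)\,dt-C_\tau
+e^{-\beta\tau}v^{I_\tau}(X_\tau)\Big].
\]
Let $n,T\to\infty$. The last term vanishes because $v^\pm$ is bounded. The rest
tends to the payoff by monotone convergence, because $\pi_p$ is bounded above.
Under the given strategies every inequality is an equality.

If the consumer deviates, $X$ stays in $(a_i,b_i)$ between interventions, and
the same argument applies with (C1)--(C3). Note that the equalities among the
assumptions suffice to identify $v^\pm,w^\pm$ as the payoffs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:typeI}]
Let $w^\pm$ be the consumer's payoffs and $b=x_h^-$. By the strong Markov
property, $w^-$ solves $\cL_-w^-+\pi_c=0$ on $(y_\ell,b)$, is continuous at $b$,
and is constant on $[b,\infty)$. Moreover $w^+=w^--h_+$ on $[y_h,\infty)$. Let
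$q$ be the left derivative of $w^-$ at $b$.

If $q\ge0$, then
$\cL_+w^++\pi_c=(\mu_+-\mu_-)(w^-)'+\beta h_+>0$
on some interval $(b-\epsilon,b)$. By It\^o's formula, a consumer who starts
there in regime $+$ gains by postponing her switch until the price leaves this
interval.

If $q<0$, start from $(b,+)$ and postpone the switch until the price leaves
$(b-\epsilon,b+\epsilon)$. The mean exit time is $O(\epsilon^2)$, and each
endpoint is reached with probability $\frac12+O(\epsilon)$. The gain is
$\frac12|q|\epsilon+O(\epsilon^2)$, which is positive for small $\epsilon$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:w} and~\ref{prop:v}}

Let $m$ be bounded and measurable, and let $u$ solve
\begin{equation}\label{eq:lin}
\tfrac{\sigma^2}2u''+mu'-\beta u+f=0\quad\text{on }[a,b].
\end{equation}
Put $s(x)=\exp(2\sigma^{-2}\int_a^xm)$, $P=\frac{\sigma^2}2su'$ and
$g=\beta u-f$. Then
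\begin{equation}\label{eq:Pg}
P'=sg,\qquad g'=\frac{2\beta}{\sigma^2s}P-f' .
\end{equation}
Call a zero $z$ of $u'$ \emph{simple} if $g(z)\ne0$. It is a strict local minimum
of $u$ if $g(z)>0$, and a strict local maximum if $g(z)<0$.

\begin{lemma}\label{lem:zeros}
{\rm(a)} If $f=0$ and $u\not\equiv0$, then $u'$ has at most one zero.

{\rm(b)} If $f\in\cP$, then $u'$ has at most three zeros in $[a,b]$. If it has
three zeros or changes sign twice, all its zeros are simple. If it has three,
then $g$ has signs $+,-,+$ at them, and $f'$ vanishes in $(a,b)$.
\end{lemma}

\begin{proof}
(a) The pair $(P,g)$ never vanishes, so
$(Pg)'=sg^2+2\beta P^2/(\sigma^2s)>0$.

(b) Let $J$ be a closed subinterval with $f'<0$ in its interior, and let
$z\in J$ be a zero of $P$. Suppose $g(z)\ge0$. The coefficients and the source
in \eqref{eq:Pg} are non-negative on $J$, so Picard iteration gives $P,g\ge0$ to
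the right of $z$. Then $g'>0$, and so $P>0$ on $J\cap(z,\infty)$. If $g(z)\le0$,
the same argument applied backwards to $(P,-g)$ gives $P>0$ on
$J\cap(-\infty,z)$.

Thus $J$ contains at most two zeros, and if it contains two, $g$ has signs
$-,+$ at them. A non-simple zero is the only zero in $J$, and $u'>0$ on the rest
of $J$. If instead $f'>0$ inside $J$, all signs are reversed. This proves (b)
when $f'$ does not vanish in $(a,b)$.

Otherwise let $\xi$ be the zero of $f'$, and put $J_1=[a,\xi]$ and
$J_2=[\xi,b]$. Suppose some zero $z$ is not simple. If $z=\xi$, it is the only
zero. If $z>\xi$, then $u'>0$ on $J_2\setminus\{z\}$. In this case $J_1$ cannot
contain two zeros, since $u'$ would be negative after the second while
$u'(\xi)>0$. The case $z<\xi$ is symmetric. So a non-simple zero leaves at most
two zeros and at most one sign change.

If all zeros are simple, the signs of $g$ at them alternate. Two zeros in $J_1$
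carry $+,-$ and two in $J_2$ carry $-,+$. This excludes four zeros and forces
the pattern $+,-,+$ for three.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:w}]
The equation is globally Lipschitz in $(w,w')$, so every
$\zeta=(w(x^*),w'(x^*))\in\R^2$ determines a solution on $\R$. Put
\[
T(\zeta)=\big(w(a)-w(x^*),\,w(b)-w(x^*)\big).
\]
The difference $u$ of two solutions satisfies \eqref{eq:lin} with $f=0$ and some
$m$ with values in $[\mu_-,\mu_+]$. We may assume $u(x^*)\ge0$. If
$u'(x^*)\ge0$, then $P$ and $g$ are non-negative and non-decreasing on
$[x^*,b]$. So $P(x)\ge P(x^*)+g(x^*)\int_{x^*}^xs$, and
\[
u(b)-u(x^*)\ge c\,\big(|u(x^*)|+|u'(x^*)|\big),
\]
with $c>0$ locally uniform in $\theta$. If $u'(x^*)\le0$, the same holds with
$a$ in place of $b$. Hence $|T(\zeta)-T(\zeta')|\ge c|\zeta-\zeta'|$.

The continuous map $T$ is thus injective with closed range. Its range is open
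by invariance of domain, so $T$ has exactly one zero. The same inequality makes
this zero continuous in $(\theta,\pi_c)$.

Finally, $w$ solves \eqref{eq:lin} with $m=m_\theta$ and $f=\pi_c$, so $w'$ has
finitely many zeros. The boundary conditions force a sign change in each of
$(a,x^*)$ and $(x^*,b)$. Lemma~\ref{lem:zeros}(b) gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:v}]
The function $u=v+\rho^2/\beta$ solves \eqref{eq:lin} with $f=-x^2+2\rho x$. So
\eqref{eq:v} is a system of three linear equations in $(u(a),u'(a),\rho)$. A
solution of the homogeneous system has source $2\rho x$ and, by Rolle's theorem,
at least three critical points. Lemma~\ref{lem:zeros}(b) gives $\rho=0$, and
then (a) gives $u=0$. The system is therefore invertible. Its coefficients are
continuous in $(a,b,m)$ by Gronwall's inequality.

Now take $u=v$ and $f=-(x-\rho)^2$. Again $v'$ has three zeros $a<\hat x<b$.
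Lemma~\ref{lem:zeros}(b) gives all the claims except \eqref{eq:bounds}.

On $[a,b]$ we have $-L^2\le f(a)<\beta v<f(\hat x)\le0$, so $|g|\le L^2$. From
$P'=sg$ we get
$|v'(x)|\le2\sigma^{-2}L^2e^{2\bar\mu L/\sigma^2}|x-\hat x|$.
Integrating from $\hat x$ to either endpoint gives the upper bound.

For the lower bound put $r=L/8$ and $C=4\sigma^2/r^2+4\bar\mu/r$. We claim that
every closed subinterval of length $r$ contains a point where
$|g|\le C\hat\kappa$. Otherwise $g\le-M$ throughout it, or $g\ge M$ throughout
it, for some $M>C\hat\kappa$. In the first case let $x_0$ be its midpoint and
\[
q(x)=\frac MC\Big(1-\frac{4(x-x_0)^2}{r^2}\Big).
\]
Then $\frac{\sigma^2}2q''+mq'\ge-M$, so $s(v-q)'$ is non-increasing and $v-q$ is
smallest at an endpoint. This gives $\hat\kappa\ge M/C$, a contradiction. In the
second case argue with $-v$.

Apply the claim to a subinterval containing $\rho$, where $f\ge-L^2/64$. Apply it
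also to the subinterval at the end of $[a,b]$ farthest from $\rho$, where
$f\le-9L^2/64$. Since $f=\beta v-g$, we obtain
$L^2/8\le(\beta+2C)\hat\kappa$, which is the lower bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}

We use the Poincar\'e--Miranda theorem \cite{Mir}: a continuous map from a box in
$\R^3$ to $\R^3$ has a zero if, for each $k$, its $k$-th component is positive
on one of the two faces orthogonal to the $k$-th axis and negative on the other.

\begin{proof}
By Proposition~\ref{prop:w}, $m_\theta$ converges a.e.\ when $(\theta,\pi_c)$
converges. So $\Phi$ is jointly continuous by Proposition~\ref{prop:v}. Use the
coordinates $(a,L,t)$, where $b=a+L$ and $x^*=a+tL$.

Let $L_1=2L_*$. By \eqref{eq:bounds}, $\hat\kappa>\kappa$ for $L>L_*$, and there
is $L_0\in(0,L_*)$ such that $\hat\kappa<\kappa$ for $L\le L_0$. Comparing the two
sides of \eqref{eq:bounds} gives $t_0>0$ such that
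$\min(\hat x-a,b-\hat x)>t_0L$ for all $L\in[L_0,L_1]$ and all drifts. For such
$L$ we have $v'(x^*)>0$ if $t\le t_0$, and $v'(x^*)<0$ if $t\ge1-t_0$. Since also
$a<\rho<b$, the sign conditions hold on the box
\[
B=[\bar X_p-L_1,\bar X_p]\times[L_0,L_1]\times[t_0,1-t_0].
\]
So $\Phi$ has a zero. The same inequalities show that every zero lies in the
interior of $B$ and satisfies the stated bounds. The box does not depend on
$\pi_c$, and one box serves for all nearby values of $\kappa$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:persist}}

The usual smooth-pasting equations of a hysteresis loop become singular when its
width tends to zero. The next lemma rewrites them so that they do not.

\begin{lemma}\label{lem:loop}
There is $\ell_0>0$ with the following property. For $y,\lambda,\eta\in\R$ and
$|\ell|<\ell_0$, there is a unique pair of solutions of
$\cL_\pm\omega^\pm+\pi_c=0$ on $\R$ whose difference $D=\omega^+-\omega^-$
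satisfies
\begin{gather*}
D(y)=\eta,\qquad D'(y)=0,\\
\int_0^1D''(y+t\ell)\,dt=0,\qquad 6\int_0^1t(1-t)D'''(y+t\ell)\,dt=\lambda .
\end{gather*}
The pair is analytic in $(y,\lambda,\eta,\ell)$ and in the coefficients of
$\pi_c$, and
\begin{equation}\label{eq:ends}
D'(y+\ell)=0,\qquad D(y+\ell)=\eta-\lambda\ell^3/12 .
\end{equation}
If $\ell=\eta=0$, then
\begin{equation}\label{eq:flat}
(\omega^\pm)'(y)=0,\qquad
\beta\omega^\pm(y)-\pi_c(y)=-\frac{\sigma^4\lambda}{4(\mu_+-\mu_-)} .
\end{equation}
\end{lemma}

\begin{proof}
The conditions are four linear equations for the coefficients of four
exponentials. The exponents are distinct, since a common characteristic root of
$\cL_+$ and $\cL_-$ would be $0$, which is not a root. In the basis of
exponentials centered at $y$, the matrix depends only on $\ell$, and at $\ell=0$
it is a Vandermonde matrix. This gives existence, uniqueness and analyticity.

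The first identity in \eqref{eq:ends} is immediate. The second follows by taking
$F=D'$ in
\[
\int_y^{y+\ell}F=\frac\ell2\big(F(y)+F(y+\ell)\big)
-\frac{\ell^3}2\int_0^1t(1-t)F''(y+t\ell)\,dt .
\]
For \eqref{eq:flat}, evaluate the identity
$\cL_+D=-(\mu_+-\mu_-)(\omega^-)'$ and its derivative at $y$. This gives
$(\omega^\pm)'(y)=0$ and
$(\omega^\pm)''(y)=-\sigma^2\lambda/(2(\mu_+-\mu_-))$. Now use the equations for
$\omega^\pm$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:persist}]
Throughout, $w$, $v$ and $\Phi$ refer to $f^0$, and $h=(h_+,h_-)$. Let $Z$ be the
zero set of $\Phi$. Regular triples form an open set, so $Z$ has a compact
neighborhood $U\subset\operatorname{int}B$ consisting of regular triples.

For $\theta\in U$, let $z_1<\dots<z_n$, with $n\in\{2,3\}$, be the zeros of $w'$
in $(a,b)$. Put $z_0=a$ and $z_{n+1}=b$. Let $i_k$ be the sign of $w'$ on
$(z_k,z_{k+1})$; these signs alternate. Let $k^*$ be the index of the interval
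containing $x^*$, so that $0<k^*<n$, and put $j=i_{k^*}$. These discrete data are
locally constant in $\theta$, and the $z_k$ are continuous.

\step{Step 1: the consumer's equations.} Take unknowns $(y_k,\lambda_k)$,
$1\le k\le n$, with $\lambda_k\neq0$. Let $\omega_k^\pm$ and $D_k$ be given by
Lemma~\ref{lem:loop} with $\eta=h_-$ and $\ell=\ell_k:=(12H/\lambda_k)^{1/3}$, the
real cube root. Then
\begin{equation}\label{eq:paste}
D_k(y_k)=h_-,\qquad D_k(y_k+\ell_k)=-h_+,\qquad D_k'(y_k)=D_k'(y_k+\ell_k)=0 .
\end{equation}
Put $w_0=\omega_1^{i_0}$ and $w_k=\omega_k^{i_k}$ for $k\ge1$. Put
$c_j=w_{k^*}(x^*)$ and $c_{-j}=c_j-h_{-j}$. We impose
\begin{equation}\label{eq:S}
w_k=\omega_{k+1}^{i_k}\quad(1\le k<n),\qquad
w_0(a)=c_{i_0},\qquad w_n(b)=c_{i_n}.
\end{equation}
Equality of two solutions of the same second-order equation amounts to two scalar
conditions, so \eqref{eq:S} has $2n$ equations. They are analytic in the unknowns
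and in $(\theta,\pi_c,h_+,h_-,H^{1/3})$, regarded as independent parameters. For
$h=0$ and $\pi_c=f^0$, \eqref{eq:flat} shows that they are solved by
\[
y_k=z_k,\qquad \lambda_k=-2(\mu_+-\mu_-)w''(z_k)/\sigma^2\ne0,
\]
and then $w_k=w$ on $[z_k,z_{k+1}]$.

The Jacobian at this solution is invertible. Indeed, denote by a dot the
derivative along a vector in its kernel. Differentiating \eqref{eq:flat} gives
\[
\dot\omega_k^+(z_k)=\dot\omega_k^-(z_k),\qquad
(\dot\omega_k^\pm)'(z_k)=-w''(z_k)\,\dot y_k .
\]
So the functions $\dot w_k$ on $[z_k,z_{k+1}]$ join into a $C^1$ function
$\dot w$. It solves \eqref{eq:lin} with $m=m_\theta$ and $f=0$, and
$\dot w(a)=\dot w(x^*)=\dot w(b)$. Rolle's theorem and Lemma~\ref{lem:zeros}(a)
give $\dot w=0$. Hence $\dot y_k=0$, and then $\dot\lambda_k=0$ by
\eqref{eq:flat}.

By the implicit function theorem and compactness of $U$, this solution extends
continuously to all $\theta\in U$ and all $(\pi_c,h)$ near $(f^0,0)$.

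\step{Step 2: the producer's equations and the fixed point.} Given this solution,
we seek $\rho$ and functions $v_0,\dots,v_n$ with $\cL_{i_k}v_k=(x-\rho)^2$ and
\begin{equation}\label{eq:Sp}
\begin{gathered}
(v_k-v_{k-1})(y_k)=0,\qquad
\int_0^1(v_k-v_{k-1})'(y_k+t\ell_k)\,dt=0\qquad(1\le k\le n),\\
v_0'(a)=v_n'(b)=0,\qquad v_0(a)=v_n(b)=:\uv .
\end{gathered}
\end{equation}
In particular, $v_k=v_{k-1}$ at both $y_k$ and $y_k+\ell_k$. After adding
$\rho^2/\beta$ to every $v_k$, this is a square linear system. At
$(\pi_c,h)=(f^0,0)$ it is problem \eqref{eq:v} with $m=m_\theta$. So it is
uniquely solvable nearby, with a continuous solution.

Let $\tilde v=v_k$ on $[y_k,y_{k+1}]$, where $y_0=a$ and $y_{n+1}=b$. Define on
$U$
\[
\tilde\Phi(\theta)=\Big(\rho-\bar X_p,\ \max_{[a,b]}\tilde v-\uv-\kappa,\
v_{k^*}'(x^*)\Big).
\]
This map is continuous and tends to $\Phi$ uniformly as $(\pi_c,h)\to(f^0,0)$.
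Let $\chi$ be continuous, supported in the interior of $U$, and equal to $1$ near
$Z$. The map $\Phi+\chi(\tilde\Phi-\Phi)$ equals $\Phi$ on $\partial B$, so it has
a zero by the Poincar\'e--Miranda theorem. Its zeros approach $Z$ as
$(\pi_c,h)\to(f^0,0)$. They are therefore eventually zeros of $\tilde\Phi$.

It suffices to prove that every sequence $(\pi_c,h)\to(f^0,0)$ has a subsequence
along which provocative equilibria exist. Choose zeros $\theta=(a,x^*,b)$ of
$\tilde\Phi$, and pass to a subsequence with $\theta\to(a^0,x^0,b^0)\in Z$. From
now on $w$, $v$ and $z_k$ belong to this limit, and all statements hold far enough
along the subsequence. The functions $w_k$ and $v_k$ converge locally uniformly,
with all derivatives, to the analytic continuations of the pieces of $w$ and $v$.

\step{Step 3: the candidate.} Let $O_k$, the $k$-th loop, be the open interval
with endpoints $y_k$ and $y_k+\ell_k$. Let $J_0,\dots,J_n$ be the components of
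$[a,b]\setminus\bigcup_kO_k$, from left to right. Let $\Gamma_c^i$ be the union of
those $J_k$ with $i_k=-i$. Take the band $(a,b)$ and the target $x^*$ in both
regimes. Define
\[
\begin{array}{lll}
\text{on }J_k: & w^{i_k}=w_k,\quad w^{-i_k}=w_k-h_{-i_k}, & v^\pm=v_k;\\[2pt]
\text{on }O_k: & w^{i_{k-1}}=w_{k-1},\quad w^{i_k}=w_k,
 & v^{i_{k-1}}=v_{k-1},\quad v^{i_k}=v_k;\\[2pt]
\text{outside }[a,b]: & w^\pm=c_\pm, & v^\pm=\uv .
\end{array}
\]
The numbers $\ell_k$ and $\lambda_k$ have the sign $i_{k-1}$. So $y_k$ is the
endpoint of $O_k$ that touches the neighboring interval $J$ of sign $+$, and
$y_k+\ell_k$ touches the one of sign $-$. By \eqref{eq:paste} and \eqref{eq:S},
$w^\pm$ is $C^1$ on $(a,b)$ and $w^\pm(x^*)=c_\pm$. By \eqref{eq:Sp}, $v^\pm$ is
continuous.

On $O_k$ we have $w^+-w^-=D_k$, and $D_k'''$ is close to $\lambda_k$, hence
non-zero. So $D_k'$ vanishes only at the two endpoints and $D_k$ is monotone. This
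proves
\begin{equation}\label{eq:obst}
-h_+\le w^+-w^-\le h_- ,
\end{equation}
which is the inequality in (C3).

For (C1), let $i=i_k$. On $J_k$ we have $\cL_{-i}w^{-i}+\pi_c=-\Lambda_k$, where
\[
\Lambda_k=(\mu_i-\mu_{-i})w_k'-\beta h_{-i}.
\]
We must show $\Lambda_k\ge0$ on $J_k$. On $[z_k,z_{k+1}]$ the limit of $\Lambda_k$
is $(\mu_+-\mu_-)|w'|$. By regularity it is positive except at the points
$z_1,\dots,z_n$. In a fixed neighborhood of such a point, $\Lambda_k$ increases as
one moves into $J_k$, because $w''\ne0$ there. So it suffices to check the sign at
an endpoint $y$ that $J_k$ shares with a loop. On that loop the function
$E=w^{-i}-w_k+h_{-i}$ is non-negative by \eqref{eq:obst}. It satisfies
$E(y)=E'(y)=0$ and $\cL_{-i}E=\Lambda_k$. Hence
$\Lambda_k(y)=\frac{\sigma^2}2E''(y)\ge0$.

\step{Step 4: the ends of the band.} We treat $b$; the end $a$ follows by the
reflection $x\mapsto-x$. If $i_n=j$, both $w^\pm$ are continuous at $b$, and we
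keep $b_\pm=b$.

Suppose that $i:=i_n=-j$. Then $w^j(b-)=c_j-H$, so $w^j$ jumps at $b$. We leave
regime $i$ unchanged, with $b_i=b$, and insert a waiting interval in regime $j$.
Put
\[
y=b-\delta,\qquad b_j=b+\nu\delta^2 ,
\]
and replace $J_n$ by $J_n\cap(-\infty,y]$ in $\Gamma_c^j$. We now determine $\nu$
and $\delta>0$.

For $r=\pm$, let $V_r(\cdot\,;b')$ solve $\cL_rV+\pi_p=0$ with $V(b')=\uv$ and
$V'(b')=0$. Since $\rho=\bar X_p$, we have $v_n=V_i(\cdot\,;b)$. With
$\gamma(b')=2(\beta\uv-\pi_p(b'))/\sigma^2$, Taylor's formula gives
\[
V_r(b'-t;b')=\uv+\frac{\gamma(b')}2t^2
+\frac{\mu_r\gamma(b')+\pi_p'(b')}{3\sigma^2}t^3+O(t^4).
\]
Hence $\delta^{-3}\big(V_j(y;b_j)-v_n(y)\big)$ extends to an analytic function of
$(\nu,\delta,b,\uv)$. At $\delta=0$ it equals
\[
\gamma(b)(\nu-\nu_0),\qquad \nu_0=\frac{\mu_i-\mu_j}{3\sigma^2}.
\]
By Proposition~\ref{prop:v}, $\gamma(b)$ has a positive limit. The implicit
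function theorem gives $\nu=\nu_0+O(\delta)$ such that $V_j(y;b_j)=v_n(y)$. This
$\nu$ is continuous in $\delta$ on an interval $[0,\delta_0]$ that does not shrink
along the sequence. Redefine $v^j=V_j(\cdot\,;b_j)$ on $[y,b_j]$ and $v^j=\uv$
beyond.

Next let $E$ solve $\cL_jE=\Lambda_n$ with $E(y)=E'(y)=0$. Redefine
$w^j=w_n-h_j+E$ on $[y,b_j]$ and $w^j=c_j$ beyond. Then $w^j$ is $C^1$ at $y$, and
$\cL_jw^j+\pi_c=0$ on $(y,b_j)$. Since $c_j=w_n(b)+h_i$, continuity at $b_j$ means
\begin{equation}\label{eq:layer}
E(b_j)+w_n(b_j)-w_n(b)=H .
\end{equation}
Put $\Lambda=(\mu_i-\mu_j)w'(b^0)$, which is positive by regularity. The left side
of \eqref{eq:layer} is continuous in $\delta$ and equals
\[
\Big(\frac{\Lambda_n(b)}{\sigma^2}+\nu_0w_n'(b)+O(\delta)\Big)\delta^2
=\Big(\frac{4\Lambda}{3\sigma^2}+o(1)+O(\delta)\Big)\delta^2 .
\]
Here $o(1)$ refers to the sequence, and $O(\delta)$ is uniform along it. By the
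intermediate value theorem, \eqref{eq:layer} has a solution $\delta>0$ of order
$\sqrt H$.

We check \eqref{eq:obst} again. On $[y,\min(b,b_j)]$ the difference
$w^j-w^i=E-h_j$ increases, because $E''>0$ there. Near $b$, the quantities $w_n'$,
$w_n'+E'$ and $b_j-b$ all have the sign $i$. If $i=+$, then on $[b,b_j]$ the
function $w^j$ increases and $w^i$ is constant. If $i=-$, then on $[b_j,b]$ the
function $w^j$ is constant and $w^i$ decreases. So $w^j-w^i$ is non-decreasing on
$[y,\infty)$, from $-h_j$ to $c_j-c_i=h_i$. Conditions (C1)--(C3) now hold in both
regimes.

\step{Step 5: the producer's inequalities.} Condition (P3), the smoothness and the
equality in (P1), and the inclusion
$\Gamma_c^i\cap(a_i,b_i)\subset(a_{-i},b_{-i})$ hold by construction. By
Proposition~\ref{prop:v} and convergence, $a_i<\bar X_p<b_i$, and
$\pi_p<\beta\uv$ at $a_i$ and $b_i$. So $\cL_i\uv+\pi_p<0$ on $\Gamma_p^i$, which
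completes (P1).

The functions $v^\pm$ and $\tilde v$ converge uniformly to $v$, extended by a
constant. The limit $v$ has its only maximum at $x^0$. In a fixed neighborhood of
$x^0$ all three functions equal $v_{k^*}$, which is strictly concave there and
critical at $x^*$. So they attain their maximum at $x^*$, and it equals
$\uv+\kappa$ because $\tilde\Phi(\theta)=0$.

On compact subsets of $(a^0,b^0)$ we have $v^\pm>\uv$ by convergence. In fixed
neighborhoods of $a^0$ and $b^0$, each piece of $v^\pm$ is either $\uv$ or the
restriction of a convex function with minimum $\uv$. This proves (P2). By
Proposition~\ref{prop:ver} the strategies form an equilibrium.

\step{Step 6: the equilibrium is provocative.} Properties (i) and (ii) of
Definition~\ref{def:prov} hold by construction. By Lemma~\ref{lem:zeros}, $z_1$ or
$z_n$ is a local minimum of $w$. If $z_n$ is, then $i_n=+$, so the highest interval
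belongs to $\Gamma_c^-$. Moreover
\[
f^0(z_{n-1})>\beta w(z_{n-1})>\beta w(z_n)>f^0(z_n).
\]
By concavity $(f^0)'(z_n)<0$, and hence $\pi_c'<0$ on $J_n$. The case of $z_1$ is
symmetric. This proves (iii).

The states reached after successive positive intervention dates form a finite
Markov chain. Every waiting interval is bounded, and is left through either
endpoint with positive probability. So from every state one can reach an impulse,
and a switch in any prescribed $J_k$, in finitely many steps. Each of these events
therefore occurs infinitely often, which is (iv).
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:generic} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
If $\theta$ is not regular, then $w'$ has three zeros in $[a,b]$, and so
$\bar X_c\in(a,b)$. With Proposition~\ref{prop:exist} this gives $|\Delta|<L_*$ on
$\cN$. The set $\cN$ is relatively closed because, for fixed $\bar X_p$,
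frictionless triples stay locally in one box, and $\Phi$ and $w'$ are continuous.

To prove that $\cN$ is null, translate so that $x^*=0$. Then $(a,b)$ ranges over
$Q=(-\infty,0)\times(0,\infty)$. Up to a constant, $\pi_c=-x^2+2\xi x$ with
$\xi=\bar X_c$. Let $e$ stand for one of the three points $a,0,b$, and put
\[
M_e=\{(a,b,\xi)\in Q\times\R:\ w'(e)=0\}.
\]

\step{Step 1: $M_e$ is locally an analytic graph over $Q$.} At a point of $M_e$,
form system \eqref{eq:S} with $h=0$, using the zeros of $w'$ in $(a,b)$. If $e=0$,
let $k^*$ index the interval to the left of $0$. Add the unknown $\xi$ and the
equation $w_k'(e)=0$, where $k=0,k^*,n$ for $e=a,0,b$ respectively.

As before, a vector in the kernel of the Jacobian gives a $C^1$ solution $\dot w$
of \eqref{eq:lin}, now with $f=2\dot\xi x$. It satisfies
$\dot w(a)=\dot w(0)=\dot w(b)$ and $\dot w'(e)=0$, so $\dot w'$ has at least three
zeros. Lemma~\ref{lem:zeros} gives $\dot\xi=0$ and $\dot w=0$, and the vector
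vanishes. The augmented system thus has a locally unique solution, analytic in
$(a,b)$.

Nearby points of $M_e$ solve this system, since their functions $w$ are
$C^2$-close and have the same sign pattern. Conversely, take a nearby solution of
the system. The zeros of each $w_k'$ remain simple, and one zero stays at $e$. So
$w_k'$ keeps the sign $i_k$ inside its interval. The pieces therefore join into the
solution of \eqref{eq:w}, and the point lies in $M_e$.

\step{Step 2: the remaining constraint.} The set $M_e$ is closed in $Q\times\R$,
and $a<\xi<b$ on it. Its projection to $Q$ is thus a proper local homeomorphism.
Since $Q$ is convex, $M_e$ is a finite, possibly empty, union of graphs of analytic
functions $\xi:Q\to\R$.

Along each graph the zeros $z_k$ are analytic. So is the solution of the invertible
linear system \eqref{eq:Sp} with $\ell_k=0$. Hence
\[
G(a,b)=v'(0),\qquad \Psi(a,b)=\big(\rho-\xi,\ v(0)-v(a)\big)
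\]
are analytic on $Q$. Take $b=1$ and let $a\uparrow0$. By \eqref{eq:bounds},
$\hat x-a$ stays bounded below, so eventually $\hat x>0$ and $G>0$. Thus
$G\not\equiv0$, and $\{G=0\}$ is a null set. Its image under the locally Lipschitz
map $\Psi$ is also null.

At an irregular frictionless triple we have $G=0$ and $\Psi=(\Delta,\kappa)$ on one
of these graphs. So $\cN$ is covered by finitely many null sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\cN$ from Proposition~\ref{prop:generic}. Part (a) is
Proposition~\ref{prop:persist} with $f^0=\pi_c$.

For (b), translate so that $\bar X_p=0$, and divide the consumer's payoff by
$|\Delta|$. Her costs become $h_\pm/|\Delta|$ and, up to a constant, her profit
rate becomes
\[
f_\Delta(x)=-x^2/|\Delta|-2\operatorname{sgn}(\Delta)\,x .
\]
The set $\{f_\Delta:|\Delta|\ge L_*\}\cup\{2x,-2x\}$ is compact in $\cP$. For each
of its elements, all frictionless triples are regular: by
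Proposition~\ref{prop:generic} for $f_\Delta$, and by Proposition~\ref{prop:w} for
$\pm2x$. Finitely many of the neighborhoods given by
Proposition~\ref{prop:persist} cover this set. They yield one $\varepsilon>0$ such
that a provocative equilibrium exists whenever $H/|\Delta|\le\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:large}}

\begin{proof}
The linear problem defining $\bar w^i$ is uniquely solvable by
Lemma~\ref{lem:zeros}(a).

(a) Proposition~\ref{prop:v} gives (P1) and (P2), and (P3) is void. Conditions
(C1) and (C2) hold by construction, and (C3) reads $h_i\ge h_i^*$. If $h_i<h_i^*$,
then $\bar w^{-i}(x)-h_i>\bar w^i(x)$ at some $x\in(\bar a_i,\bar b_i)$. A single
immediate switch from $(x,i)$ is then profitable.

(b) Integrating the equation for $\bar v^-$ over $(\bar a_-,\bar x_-)$ gives
\[
|\mu_-|\kappa=\int_{\bar a_-}^{\bar x_-}(\pi_p-\beta\bar v^-)
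\le\int_\R(\pi_p-\beta\min\bar v^-)^+
=\tfrac43\big(-\beta\min\bar v^-\big)^{3/2}.
\]
So $\max\bar v^-=\min\bar v^-+\kappa\to-\infty$ as $\mu_-\to-\infty$, while
$\bar v^+$ does not change. This proves the first claim.

Keep the monopoly policy in regime $-$. Given $y$, we seek $a$, $x^*$ and a
solution $v$ of $\cL_+v+\pi_p=0$ with
\[
v'(a)=v'(x^*)=0,\qquad v(a)=v(y)=v(x^*)-\kappa .
\]
For $y=\bar b_+$ the monopoly policy is a solution, and $v'$ vanishes at all three
points. So every solution of the linearized equations, even when $y$ varies,
satisfies $\dot v(a)=\dot v(x^*)=\dot v(y)$. Lemma~\ref{lem:zeros}(a) gives
$\dot v=0$. Then $\dot a=\dot x^*=0$, since $v''\ne0$ at these points.

The implicit function theorem therefore gives a solution for $y$ near $\bar b_+$,
and
\[
v'(y)=(\bar v^+)''(\bar b_+-)\,(y-\bar b_+)+o(y-\bar b_+).
\]
This is negative for $y$ slightly below $\bar b_+$. Since $v$ is $C^2$-close to the
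monopoly solution, it increases on $(a,x^*)$ and decreases on $(x^*,y)$. Extend it
by a constant and call it $v^+$.

With $v^-=\bar v^-$, conditions (P1) and (P2) hold, and (P3) follows from
$\max\bar v^-<\min\bar v^+$ by continuity. Let $w^-=\bar w^-$, and define $w^+$
like $\bar w^+$ with the triple $(a,x^*,y)$. Then (C1) and (C2) hold. As
$y\uparrow\bar b_+$, $w^+\to\bar w^+$ uniformly, so $h_\pm>h_\pm^*$ gives (C3).
Proposition~\ref{prop:ver} concludes the proof.
\end{proof}

\end{document}
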